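# A Short Convergence Proof for Win-Accelerated AdamW and Adam

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Zhou, Xie, Lin, Toh and Yan (2024) states that AdamW and Adam with Weight-decay-Integrated Nesterov acceleration (Win) reach an $\epsilon$-stationary point of a dynamically regularized nonconvex loss using $\mathcal O(\epsilon^{-4})$ stochastic gradients. We give a short, self-contained proof of all four of its conclusions. In the root-mean-square norm of the whole trajectory, two triangle inequalities bound the gap between the two Win sequences and the drift of the momentum by the size of the steps. The descent inequality then bounds the steps. The proof has explicit constants, removes the dependence on the ratio of the two stepsizes, and lowers the exponent of the preconditioner's condition number from $2.5$ to $2$. It also accounts for two initialization terms that the published $\mathcal O$-notation does not display, and we show that neither can be omitted.

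**Keywords:** Adaptive Gradient Algorithms, Nesterov Acceleration, Decoupled Weight Decay, Nonconvex Optimization

## 1. Introduction

Training a deep network amounts to solving a stochastic nonconvex problem

$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_{\zeta\sim\mathcal D}[f(x,\zeta)],\tag{1}$$

often with Adam (Kingma and Ba, 2015) or AdamW (Loshchilov and Hutter, 2019). Zhou et al. (2023, 2024a) accelerate these methods with Win, which couples a sequence $x_k$ of stepsize $\eta$ to a sequence $y_k$ of larger stepsize $\gamma\eta$. Theorem 1 of Zhou et al. (2024a) is the basic guarantee for this scheme.

Its proof uses five auxiliary lemmas. It introduces a virtual third sequence, unrolls that sequence with product weights, estimates three double sums, and inserts the results into a Lyapunov function. We ask "*how little is needed to prove that Win converges*".

**Contributions:** We reduce the analysis to one inequality for one number, the mean squared length of a step.

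Firstly, the gap between the two sequences obeys the exact identity

$$(1+\gamma+\gamma\eta\lambda_k)(y_{k+1}-x_{k+1})=(y_k-x_k)+(\gamma-1)(x_{k+1}-x_k),$$

where $\lambda_k$ is the weight decay. Taking the norm of the whole trajectory shows at once that the gap is no larger than the step, for every $\gamma\ge1$. The same operation bounds the drift of the momentum. This replaces the virtual sequence, the product weights, the double sums and the combined Lyapunov function.

Secondly, the shorter argument gives a better bound. Let $\kappa$ be the ratio of the upper and lower bounds on the preconditioner. The factor $\kappa^{2.5}\gamma^{1.5}$ in the published iteration count becomes $\kappa^2$. One more identity covers the three-sequence method Win2.

Finally, we recover the published statement and make its hidden constants precise. They are independent of $\epsilon$ as $\epsilon\to0$, and they are absolute under explicit conditions (Corollary 2). They cannot be absolute for all problems (Proposition 3).

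## 2. Related Work

To our knowledge, the only earlier proofs for Win are those of Zhou et al. (2023, 2024a). We take from them the algorithm, the stationarity measure, and the observation that a decaying $\lambda_k$ offsets the growth of the preconditioner. The last two also appear in the analyses of Adan (Xie et al., 2022) and AdamW (Zhou et al., 2024b). Our gap identity is the counterpart, for the actual iterates, of the recursion for the virtual sequence in Zhou et al. (2024a, Eqn. (65)).

For plain Adam, Guo et al. (2021) give a concise proof from a descent inequality and a variance recursion. It involves neither a second sequence nor weight decay. Li et al. (2025) analyze AdamW under other parameter choices and in the $\ell_1$ norm. They keep the steps in the preconditioned norm and treat weight decay as an error term. We use the first idea, which accounts for the exponent $2$, and apply the second to a part of the weight decay.

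The other ingredients are also classical. Splitting the momentum error into noise and drift appears in Liu et al. (2020) and Cutkosky and Mehta (2020). Closing a loop of norm bounds between sequences is the small-gain method (Zames, 1966), used in optimization by Nedić et al. (2017). Telescoping weighted distances to a reference point is standard in regret analysis (Duchi et al., 2011). Our proof combines these ideas but invokes no result from these papers.

## 3. Weight-decay-Integrated Nesterov Acceleration

We recall the algorithm in Sec. 3.1 and state the results in Sec. 3.2. Products, quotients, roots and inequalities of vectors are entrywise. We write $\|\cdot\|$ for the Euclidean norm, $\langle a,a'\rangle_s=\langle a,s\odot a'\rangle$ and $\|a\|_s^2=\langle a,a\rangle_s$.

### 3.1 Win-Accelerated AdamW and Adam

Fix $\eta,\nu>0$, $\gamma\ge1$, $\beta_1,\beta_2\in(0,1]$ and a starting point $x_0=y_0$. Let $g_k$ be the average of $b$ sample gradients at $y_k$. With $m_0=g_0$ and $v_0=g_0^2$, set

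$$m_k=(1-\beta_1)m_{k-1}+\beta_1g_k,\quad v_k=(1-\beta_2)v_{k-1}+\beta_2g_k^2,\quad s_k=\sqrt{v_k+\nu},\quad u_k=\frac{m_k}{s_k}.\tag{2}$$

Algorithm 1 of Zhou et al. (2024a), with stepsizes $\eta$ and $\gamma\eta$, is

$$x_{k+1}=\frac{x_k-\eta u_k}{1+\eta\lambda_k},\qquad y_{k+1}=\frac{\gamma x_{k+1}+y_k-\gamma\eta u_k}{1+\gamma+\gamma\eta\lambda_k}.\tag{3}$$

Positive weight decay $\lambda_k$ gives Win-accelerated AdamW, and zero weight decay gives Win-accelerated Adam. Stationarity is measured by the dynamic loss

$$F_k(x)=F(x)+\frac{\lambda_k}{2}\|x\|_{s_k}^2.\tag{4}$$

### 3.2 Convergence Analysis

**Assumption 1 (Smoothness)** *The gradient $\nabla F$ is $L$-Lipschitz, and $F$ has a minimizer $x_\star$.*

**Assumption 2 (Stochastic gradients)** *Conditionally on the past, $g_k$ has mean $\nabla F(y_k)$. Moreover, $\|g_k\|_\infty\le c_\infty$ and $\mathbb E\|g_k-\nabla F(y_k)\|^2\le\sigma^2/b$.*

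Assumption 1 is weaker than the samplewise smoothness required by Zhou et al. (2024a). In Assumption 2, $\sigma^2$ is the variance bound for one sample, which is how their proof uses it (their Appendix F.2). Put

$$c=\sqrt{c_\infty^2+\nu},\qquad\kappa=\frac{c}{\sqrt\nu},\qquad\mu=\frac{\beta_2c_\infty^2}{\nu},\qquad\Delta=F(x_0)-F(x_\star).$$

We allow every schedule of the form

$$\lambda_0=0,\qquad\lambda_k=\lambda q^k\ \ (k\ge1),\qquad\lambda\ge0,\quad0\le q\le(1+\mu)^{-1/2}.\tag{5}$$

This includes the published schedule $q=1-\mu$ whenever that schedule is a weight decay, that is, nonnegative. (The published proof takes $\mu<1/2$.) The total cost of weight decay will be

$$W=c\lambda\min\Big\{\frac12,\frac{\eta\lambda}{\mu}\Big\}\,\mathbb E\|x_1\|^2.\tag{6}$$

Here $x_1=x_0-\eta u_0$ and $\mathbb E\|u_0\|^2\le(\|\nabla F(x_0)\|^2+\sigma^2/b)/\nu$. Hence $W\to0$ as $\eta\to0$, uniformly in $\beta_2$ if $x_0=0$. For Adam, $W=0$.

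**Theorem 1** *Let Assumptions 1 and 2 and the schedule (5) hold. Let $\epsilon>0$, $\eta\lambda\le1$, and*

$$\beta_1\le\frac{b\epsilon^2}{108\kappa\sigma^2},\qquad\eta\le\frac{\sqrt\nu\,\beta_1}{6L},\qquad T\ge\frac{108}{\epsilon^2}\max\Big\{\frac{c(\Delta+W)}{\eta},\ \frac{\kappa\sigma^2}{b\beta_1}\Big\}.\tag{7}$$

*Then the iterates (3) have the following properties.*

a) *They are stationary on average:*

$$\frac1T\sum_{k=0}^{T-1}\mathbb E\Big[\|\nabla F_k(x_k)\|^2+\frac14\|m_k+\lambda_kx_k\odot s_k\|^2\Big]\le\epsilon^2.$$

b) *The momentum tracks the gradient along both sequences:*

$$\frac1T\sum_{k=0}^{T-1}\max\Big\{\mathbb E\|m_k-\nabla F(x_k)\|^2,\ \mathbb E\|m_k-\nabla F(y_k)\|^2\Big\}\le\epsilon^2.$$

c) *The steps and the gaps are small:*

$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|x_{k+1}-x_k\|_{s_k}^2\le\frac{\eta^2\epsilon^2}{9c},\qquad\frac1T\sum_{k=0}^{T-1}\mathbb E\|y_k-x_k\|^2\le\frac{\eta^2\epsilon^2}{9c\sqrt\nu}.$$

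d) *Let $\sigma,\Delta>0$. Take equality in the first two conditions of (7), and the least admissible $T$. Suppose that $\epsilon$ is small enough that*

$$\beta_1\le1,\qquad\eta\lambda\le1,\qquad W\le\Delta.\tag{8}$$

*Then the number of sample gradients is $Tb=\mathcal O\big(\kappa^2\sigma^2(L\Delta+\sigma^2/b)\,\epsilon^{-4}\big)$, with an absolute constant.*

The proof is in Appendix C.1.

**Comparison with the published statement.** Theorem 1 of Zhou et al. (2024a) uses parameters of the orders

$$\beta_1\asymp\frac{\nu^{0.5}b\epsilon^2}{c\sigma^2},\qquad\eta\asymp\frac{\nu^{1.25}b\epsilon^2}{c^{1.5}\gamma^{1.5}\sigma^2L},\qquad T\asymp\frac{c_\infty^{2.5}\gamma^{1.5}\sigma^2L\Delta}{\nu^{1.25}b\epsilon^4}.\tag{9}$$

The first two are printed as upper bounds, but $T$ is computed there by taking them at these orders. This is necessary, since no fixed $T$ works as $\eta\to0$. Smaller values are treated by (7).

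The published conclusions are property a), properties b) and c) with the respective right-hand sides

$$16\epsilon^2+\frac{8\eta^2\gamma^2L^2}{\nu^2}\epsilon^2,\qquad4\eta^2\epsilon^2,\qquad\frac{4\eta^2\gamma^2}{\nu^2}\epsilon^2,\tag{10}$$

and the complexity $Tb$ given by (9), with $\gamma$ regarded as a constant. All of them follow from Theorem 1.

**Corollary 2 (The theorem of Zhou et al.)** *Let Assumptions 1 and 2 and the schedule (5) hold, with $\sigma,\Delta>0$. For all sufficiently small $\epsilon$, there are parameters of the orders (9) for which a) holds, and b) and c) hold with the right-hand sides (10). The constants in (9) do not depend on $\epsilon$. If $\nu\le1\le c_\infty$ and $b\ge\sigma^2/(L\Delta)$, they are absolute, and "sufficiently small" means only (8).*

The proof is in Appendix C.2. The first two conditions in (8) are also used by Zhou et al. The next result, proved in Appendix C.3, shows that no proof can simply drop the remaining qualifications.

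**Proposition 3** *Read with absolute constants and no further hypotheses, the published statement fails for each of the following reasons.*

a) *There are problems with $b=1$, fixed $\sigma,\nu,c_\infty$ and arbitrarily small $L\Delta$ on which, for $\epsilon<\sigma/4$, its property a) requires $T\ge\sigma^2/(32\beta_1\epsilon^2)$ and its property c) requires $T\ge\kappa\sigma^2/(64\beta_1\epsilon^2)$.*

b) *If $\lambda_1>0$, then for any fixed parameters and $T\ge2$, its property a) fails after a translation of the problem and of $x_0$.*

c) *If $\gamma>1$, $T\ge2$ and $\nabla F(x_0)\ne0$, then each bound in its property c) fails after a rescaling that preserves (8) and (9).*

In particular, the last term in (7) is sharp up to an absolute constant. A term of this kind is present in the bounds of Guo et al. (2021) and Zhou et al. (2024b). It disappears in Zhou et al. (2024a, Appendix D.1) because the initial momentum error is set to zero there. The dependence on $x_0$ disappears because the relation $\lambda_{k+1}=(1-\mu)\lambda_k$ is applied at $k=0$, although $\lambda_0=0<\lambda_1$.

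## 4. Extension to Win2

Win2 (Zhou et al., 2024a, Algorithm 2) keeps (2) and (3), but evaluates $g_k$ along a third sequence. With $z_0=x_0$ and a stepsize ratio $\gamma_z\ge1$, this sequence is

$$z_{k+1}=\frac{x_{k+1}+y_{k+1}/\gamma+z_k/\gamma_z-\eta u_k}{1+1/\gamma+1/\gamma_z+\eta\lambda_k}.\tag{11}$$

**Corollary 4** *Theorem 1 holds for Win2 with the same constants, with $z_k$ in place of $y_k$ in Assumption 2 and in b). The gap bound in c) holds for both $y_k$ and $z_k$.*

The proof is in Appendix C.4.

## 5. Conclusion

In mean square, the aggressive sequence of Win stays within one conservative step of the conservative sequence. The momentum error therefore obeys the same bound as without acceleration, and a single descent estimate gives all the guarantees. The bound is identical for $\gamma=1$, where $y_k=x_k$, so it does not by itself explain the speedup observed in practice.

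---

Appendix A fixes notation and Appendix B states three lemmas. Appendix C proves the main results, and Appendix D proves the lemmas. The complete proof of Theorem 1 consists of Appendices A, B, C.1 and D.

## Appendix A. Notations

For a sequence of random vectors $a_k$, define

$$[\![a_k]\!]=\Big(\frac1T\sum_{k=0}^{T-1}\mathbb E\|a_k\|^2\Big)^{1/2},$$

where $k$ is a dummy index. This is an $L^2$ norm, so the triangle and Cauchy–Schwarz inequalities apply. It is finite for all sequences below, because the $g_k$ are bounded. Directly from the definition,

$$a_0=0\quad\Longrightarrow\quad[\![a_k]\!]\le[\![a_{k+1}]\!].\tag{12}$$

Denote the step, the gap and the momentum error by

$$\delta_k=x_{k+1}-x_k,\qquad h_k=y_k-x_k,\qquad e_k=m_k-\nabla F(x_k).$$

The update of $x_k$ can be written as

$$-\eta u_k=\delta_k+\eta\lambda_kx_{k+1}.\tag{13}$$

The number we shall bound is $D^2=\frac1T\sum_{k=0}^{T-1}\mathbb E\|\delta_k\|_{s_k}^2$. Since $v_k$ is a convex combination of $g_0^2,\dots,g_k^2$, we have $\sqrt\nu\le s_k\le c$. Therefore

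$$\sqrt\nu\,[\![\delta_k]\!]^2\le D^2,\qquad[\![s_k\odot\delta_k]\!]^2\le cD^2.\tag{14}$$

## Appendix B. Auxiliary Lemmas

Under Assumptions 1 and 2 and the schedule (5), the steps control the gap, the momentum error and the effect of weight decay.

**Lemma 5** $\ [\![h_k]\!]\le[\![h_{k+1}]\!]\le[\![\delta_k]\!]$.

**Lemma 6** $\ [\![e_k]\!]\le N+\dfrac{L}{\beta_1}[\![\delta_k]\!]$, *where* $N^2=\dfrac{\sigma^2}{b}\Big(\beta_1+\dfrac1{\beta_1T}\Big)$.

**Lemma 7** $\ \displaystyle-\frac1T\sum_{k=0}^{T-1}\lambda_k\,\mathbb E\langle x_{k+1},\delta_k\rangle_{s_k}\le\frac WT+\frac{D^2}{4\eta}$.

## Appendix C. Proofs of Main Results

### C.1 Proof of Theorem 1

**Bounding the steps.** Smoothness, the relation $\nabla F(x_k)=s_k\odot u_k-e_k$ and (13) give

$$F(x_{k+1})-F(x_k)\le-\frac1\eta\|\delta_k\|_{s_k}^2-\lambda_k\langle x_{k+1},\delta_k\rangle_{s_k}-\langle e_k,\delta_k\rangle+\frac L2\|\delta_k\|^2.$$

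Take expectations and average over $k<T$. The left side is then at least $-\Delta/T$. On the right, apply Lemma 7 to the second term, and Cauchy–Schwarz and Lemma 6 to the third. Since $\beta_1\le1$,

$$\frac{3D^2}{4\eta}\le\frac{\Delta+W}{T}+N[\![\delta_k]\!]+\frac{3L}{2\beta_1}[\![\delta_k]\!]^2.$$

By (14) and the bound on $\eta$, the last term is at most $D^2/(4\eta)$. By Young's inequality and (14), $N[\![\delta_k]\!]\le\eta N^2/\sqrt\nu+D^2/(4\eta)$. Rearranging and multiplying by $4c/\eta$ yields

$$\frac{cD^2}{\eta^2}\le4\Big(\frac{c(\Delta+W)}{\eta T}+\frac{\kappa\sigma^2\beta_1}{b}+\frac{\kappa\sigma^2}{b\beta_1T}\Big)\le\frac{\epsilon^2}{9},\tag{15}$$

because (7) bounds each of the three summands by $\epsilon^2/108$. As $\kappa\ge1$, the same bounds give $N\le\epsilon/6$.

**Property c).** The first bound is (15). The second follows from $[\![h_k]\!]^2\le[\![\delta_k]\!]^2\le D^2/\sqrt\nu$.

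**Property b).** By (14), (15) and $c\ge\sqrt\nu$, we have $[\![\delta_k]\!]\le\eta\epsilon/(3\sqrt\nu)$, so $L[\![\delta_k]\!]/\beta_1\le\epsilon/18$. Lemmas 6 and 5 now give

$$[\![e_k]\!]\le\frac{2\epsilon}{9},\qquad[\![m_k-\nabla F(y_k)]\!]\le[\![e_k]\!]+L[\![h_k]\!]\le\frac{5\epsilon}{18}.$$

Bound the maximum in b) by the sum, and use $(2/9)^2+(5/18)^2<1$.

**Property a).** By (13),

$$w_k:=m_k+\lambda_kx_k\odot s_k=-\frac{1+\eta\lambda_k}{\eta}\,s_k\odot\delta_k.$$

Since $\eta\lambda_k\le1$, (14) and (15) give $[\![w_k]\!]\le2\epsilon/3$. As $\nabla F_k(x_k)=w_k-e_k$, we get $[\![\nabla F_k(x_k)]\!]\le8\epsilon/9$. The left side of a) is thus at most $\big(\frac{64}{81}+\frac19\big)\epsilon^2<\epsilon^2$.

**Property d).** With these choices and $W\le\Delta$, the lower bound on $T$ in (7) lies between $\beta_1^{-2}\ge1$ and

$$108^2\,\frac{\kappa^2\sigma^2}{b\epsilon^4}\max\Big\{12L\Delta,\frac{\sigma^2}{b}\Big\}.$$

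Round up and multiply by $b$. ∎

### C.2 Proof of Corollary 2

Let $\theta=\kappa^{0.5}\gamma^{1.5}\ge1$, and choose

$$\beta_1=\frac{b\epsilon^2}{108\kappa\sigma^2},\qquad\eta=\frac{\sqrt\nu\,\beta_1}{6\theta L}=\frac{\nu^{1.25}b\epsilon^2}{648\,c^{1.5}\gamma^{1.5}\sigma^2L},\qquad T=\Big\lceil108^2\,\frac{\kappa^2\sigma^2}{b\epsilon^4}\max\Big\{12\theta L\Delta,\frac{\sigma^2}b\Big\}\Big\rceil.$$

As $\epsilon\to0$, the numbers $\beta_1$, $\eta$ and $W$ tend to zero. So (8) eventually holds, and then so does (7).

Suppose that $\nu\le1\le c_\infty$ and $b\ge\sigma^2/(L\Delta)$. Then $c_\infty\le c\le\sqrt2c_\infty$ and the maximum equals $12\theta L\Delta$, which gives (9) with absolute constants. Also $c\ge1$ and $c\sqrt\nu\ge\nu^2$, so the bounds of Theorem 1 are at most those in (10).

In general, make the same choices with $\omega\epsilon$ in place of $\epsilon$, where $\omega^2=\min\{1,c,c\nu^{-3/2}\}$. The bounds of Theorem 1 are again at most those in (10). The constants in (9) now involve only $\omega$, $c/c_\infty$ and $\sigma^2/(b\theta L\Delta)$, none of which depends on $\epsilon$. ∎

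### C.3 Proof of Proposition 3

a) Take $d=2$, $\lambda=0$, $b=c_\infty=1$, $\sigma^2=\nu\le1$ and $L\le1$. Let

$$f(x,\zeta)=L(1-\cos x^{(1)})+\zeta x^{(2)},\qquad x_0=(\pi/2,0),$$

where $\zeta=\pm\sigma$ with equal probabilities. Then $L\Delta=L^2$. In the second coordinate, $s_k^{(2)}=\sqrt{2\nu}\le2/\kappa$, and

$$\mathbb E(m_k^{(2)})^2\ge(1-\beta_1)^{2k}\sigma^2\ge\sigma^2/2\qquad\text{for }k\le1/(4\beta_1).$$

The average $M$ of $\mathbb E(m_k^{(2)})^2$ over $k<T$ is therefore at least $\frac{\sigma^2}2\min\{1,\frac1{4\beta_1T}\}$. The published a) requires $M\le4\epsilon^2$, and the published c) requires $\kappa M/2\le4\epsilon^2$. For $\epsilon<\sigma/4$ these give the two lower bounds. With $\beta_1$ as in (9), both exceed the $T$ in (9) once $L$ is small.

b) Replace $f(x,\zeta)$ by $f(x-p,\zeta)$ and $x_0$ by $x_0+p$. This preserves $L,\Delta,\sigma$ and $c_\infty$. Because $\lambda_0=0$, it translates $x_1$ by $p$. For the translated problem,

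$$\|m_1+\lambda_1x_1\odot s_1\|\ge\lambda_1\sqrt\nu\,\|x_1\|-\sqrt d\,c_\infty,$$

which tends to infinity, uniformly over the samples, as $\|p\|\to\infty$.

c) Multiply $f$, $\sqrt\nu$ and $\epsilon$ by $t>0$. Then $L,\Delta,\sigma,c_\infty,c,W$ and $s_k$ are multiplied by $t$, while $\mu$, (8), (9) and the iterates are unchanged. Both left sides in c) are positive, since $\mathbb E\|\delta_0\|^2>0$ and $h_1=\frac{\gamma-1}{\gamma+1}\delta_0$. Their ratios to the bounds in (10) are proportional to $t^{-1}$ and $t^2$, respectively. Let $t\to0$ or $t\to\infty$. ∎

### C.4 Proof of Corollary 4

Lemmas 5 and 7 do not depend on where $g_k$ is evaluated. Put $h'_k=z_k-x_k$. Substituting (13) into (11) gives

$$\Big(1+\frac1\gamma+\frac1{\gamma_z}+\eta\lambda_k\Big)h'_{k+1}=\frac{h_{k+1}}\gamma+\frac{h'_k}{\gamma_z}+\Big(1-\frac1{\gamma_z}\Big)\delta_k.$$

Take norms and use (12) and Lemma 5 to obtain $(1+1/\gamma)[\![h'_{k+1}]\!]\le(1+1/\gamma)[\![\delta_k]\!]$. Thus Lemma 5 also holds for $h'_k$. The proofs of Lemma 6 and Theorem 1 use no other property of the update of the evaluation point, so they apply with $z_k$ in place of $y_k$. ∎

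## Appendix D. Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 5

Substituting (13) into the update of $y_k$ gives

$$(1+\gamma+\gamma\eta\lambda_k)\,h_{k+1}=h_k+(\gamma-1)\delta_k.$$

Since $\lambda_k\ge0$ and $h_0=0$, the triangle inequality and (12) yield

$$(1+\gamma)[\![h_{k+1}]\!]\le[\![h_{k+1}]\!]+(\gamma-1)[\![\delta_k]\!].$$

Hence $[\![h_k]\!]\le[\![h_{k+1}]\!]\le(1-1/\gamma)[\![\delta_k]\!]$. ∎

### D.2 Proof of Lemma 6

Let $\xi_k=g_k-\nabla F(y_k)$. Split $e_k=n_k+r_k$, where the noise part is defined by $n_0=\xi_0$ and $n_{k+1}=(1-\beta_1)n_k+\beta_1\xi_{k+1}$. The $\xi_k$ are martingale differences, hence orthogonal, so

$$\mathbb E\|n_k\|^2\le\frac{\sigma^2}b\Big((1-\beta_1)^{2k}+\beta_1^2\sum_{j\ge0}(1-\beta_1)^{2j}\Big).$$

Since $\sum_{j\ge0}(1-\beta_1)^{2j}\le1/\beta_1$, averaging gives $[\![n_k]\!]\le N$.

By (2), the drift part satisfies $r_0=0$ and

$$r_{k+1}=(1-\beta_1)\big(r_k+\nabla F(x_k)-\nabla F(x_{k+1})\big)+\beta_1\big(\nabla F(y_{k+1})-\nabla F(x_{k+1})\big).$$

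By smoothness and Lemma 5, each of the two gradient differences has norm at most $L[\![\delta_k]\!]$. The triangle inequality and (12) yield

$$[\![r_{k+1}]\!]\le(1-\beta_1)[\![r_{k+1}]\!]+L[\![\delta_k]\!].$$

Hence $[\![r_k]\!]\le[\![r_{k+1}]\!]\le L[\![\delta_k]\!]/\beta_1$. ∎

### D.3 Proof of Lemma 7

We have $s_{k+1}^2\le s_k^2+\beta_2c_\infty^2\le(1+\mu)s_k^2$. So (5) gives $\lambda_{k+1}s_{k+1}\le\lambda_ks_k$ for $k\ge1$. It also gives $\sum_k\lambda_k^2\le\lambda^2/\mu$.

Fix a sample path and a point $p$, and put $P_k=\frac{\lambda_k}2\|x_k-p\|_{s_k}^2\ge0$. For $k\ge1$, this monotonicity, convexity and Young's inequality give in turn

$$\begin{aligned}P_{k+1}-P_k&\le\frac{\lambda_k}2\big(\|x_{k+1}-p\|_{s_k}^2-\|x_k-p\|_{s_k}^2\big)\le\lambda_k\langle x_{k+1}-p,\delta_k\rangle_{s_k}\\&\le\lambda_k\langle x_{k+1},\delta_k\rangle_{s_k}+c\eta\lambda_k^2\|p\|^2+\frac1{4\eta}\|\delta_k\|_{s_k}^2.\end{aligned}$$

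Sum over $1\le k<T$ and recall that $\lambda_0=0$:

$$-\sum_{k=0}^{T-1}\lambda_k\langle x_{k+1},\delta_k\rangle_{s_k}\le\frac{c\lambda}2\|x_1-p\|^2+\frac{c\eta\lambda^2}\mu\|p\|^2+\frac1{4\eta}\sum_{k=0}^{T-1}\|\delta_k\|_{s_k}^2.$$

Choose the better of $p=0$ and $p=x_1$, take expectations and divide by $T$. ∎
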